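\documentclass[final,5p,times]{elsarticle}

\usepackage{amssymb,amsthm,amsmath,enumerate}
\biboptions{authoryear}

\def\Kinf{\mathcal{K}_{\infty}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\T{\mathcal{T}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}

\begin{document}

\begin{frontmatter}

\title{A short proof that uniform multistep consistency preserves
semiglobal exponential input-to-state stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Digital controllers for nonlinear plants are often designed on an approximate
discrete-time model, whose stability must then be transferred to the exact one.
A theorem of Vallarella, Cardone and Haimovich makes this transfer for
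semiglobal exponential input-to-state stability under nonuniform sampling,
assuming a multistep consistency property. We prove it by a single induction on
the sampling index, with no auxiliary lemma. The proof recovers the original
constants and improves them: the overshoot, the decay rate and the gain (with
the consistency gain added) are all preserved up to a factor arbitrarily close
to one. We take the sampling-period bound in the consistency property to be
uniform over smaller state and disturbance bounds. The original proof uses such
uniformity and the original one-step sufficient condition guarantees it, but
the printed definition omits it. An example shows that the theorem is false
without it. In that case the same induction gives the stability estimate up to
an arbitrarily small additive constant.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

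When a nonlinear plant is controlled through a sampler and a zero-order hold,
the map from one state sample to the next is rarely known in closed form. The
controller is therefore computed from an approximation of this map, such as a
Runge-Kutta model. The design is justified if stability of the approximate
closed loop implies stability of the exact one under fast enough sampling.

Results of this kind rest on a consistency property, which limits how far the
two models can drift apart in finite time. Semiglobal practical stability was
obtained in this way by \citet{NTK99}, and global exponential stability, under
a global consistency property, by \citet{NLPT09}. For varying sampling rate
(VSR), semiglobal input-to-state stability (ISS) was characterized by
\citet{VH18}, and its practical version was transferred between models by
\citet{VH19}. The main result of \citet[Theorem~3.5]{VCH21} transfers
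semiglobal exponential ISS (SE-ISS-VSR), with explicit constants, under Robust
Equilibrium-Preserving Multistep Consistency (REPMC). Its proof first derives a
lemma on the distance between solutions, by induction. It then cuts the time
axis into blocks, shows that the states at the block endpoints stay in a ball,
sums a geometric series, converts the number of blocks into elapsed time, and
finally bounds the states inside each block. The same argument is adapted to
local exponential stability in \citet{VH22}. We know of no other proof.

The purpose of this paper is to replace all of these steps by one induction,
whose hypothesis is the ISS estimate to be proved. To bound the current state,
we restart the approximate model a fixed time in the past. The induction
hypothesis already bounds the states in between, so consistency applies at
once. The resulting constants are better than the original ones.

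The two ingredients are classical. Restarting a stable model on a finite
horizon is the method of \citet{VCH21} and of the transfer results before it.
In numerical analysis, \citet{HMS03} used finite-time error bounds to preserve
mean-square decay rates with arbitrarily small loss. Deriving exponential decay
from a bound in terms of a past window is the idea of Halanay's inequality
\citep{Halanay66} and of the trajectory-based approach of \citet{MM15}. Our
contribution is to combine the two so that boundedness, closeness of the models
and decay are proved together. No result of these works is invoked.

One hypothesis needs care. The proof in \citet{VCH21} applies the REPMC
estimate at arbitrarily small state and disturbance levels with a single bound
on the sampling period, whereas the printed definition allows that bound to
shrink with these levels. We state this uniformity as part of the hypothesis.
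It cannot be dropped, since the theorem is then false. It follows from the
one-step condition through which \citet{VCH21} verify REPMC, so their
applications are unaffected.

Section~\ref{sec:preliminaries} fixes the setting. Section~\ref{sec:main}
states the theorem, gives the one-step condition, and describes what remains
true without uniformity. Section~\ref{sec:example} presents the counterexample,
and Section~\ref{sec:conclusions} concludes. The complete proof of the theorem
is \ref{app:main}.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

The nonnegative integers are denoted by $\N_0$ and the Euclidean norm by
$|\cdot|$. The class $\Kinf$ consists of the continuous, strictly increasing
and unbounded functions $\R_{\ge0}\to\R_{\ge0}$ that vanish at zero. Sequences
are indexed by $\N_0$, and $\|\{e_i\}\|:=\sup_{i\ge0}|e_i|$. Empty sums and
empty suprema equal zero. For $T>0$, $\Phi(T)$ is the set of sequences with all
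terms in $(0,T)$.

\subsection{Discrete-time models}

Let a plant be sampled with periods $T_k>0$, that is, at the instants
$t_k:=\sum_{i=0}^{k-1}T_i$. A model $x_{k+1}=F(x_k,u_k,T_k)$ of the sampled
plant and a control law $u_k=U(x_k,e_k,T_k)$ give the closed-loop model
\begin{equation}
\label{eq:system}
x_{k+1}=\bar F(x_k,e_k,T_k).
\end{equation}
Here $x_k\in\R^n$ is the state and $e_k\in\R^q$ is a disturbance, for instance
a measurement or actuation error. We compare two models $\bar F^a$ and
$\bar F^b$ of this form. Typically the first is approximate and the second is
exact, but both may be arbitrary maps, and no continuity is assumed.

\subsection{Definitions and stability properties}

\begin{definition}[\citealp{VCH21}]
\label{def:SEISS}
The model \eqref{eq:system} is SE-ISS-VSR with overshoot $K\ge1$, rate
$\lambda>0$ and gain $\gamma\in\Kinf$ if to all $M,E\ge0$ there corresponds
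$\bar T(M,E)>0$ such that
\begin{equation}
\label{eq:SEISS}
|x_k|\le K|x_0|\exp(-\lambda t_k)+\gamma\Big(\sup_{i<k}|e_i|\Big),
\quad k\in\N_0,
\end{equation}
whenever $|x_0|\le M$, $\|\{e_i\}\|\le E$ and $\{T_i\}\in\Phi(\bar T(M,E))$.
\end{definition}

Only the bound on the sampling period may depend on $M$ and $E$.

\section{Main results}
\label{sec:main}

\subsection{SE-ISS-VSR via multistep consistency}

We state the consistency property in a form that separates its two readings.

\begin{definition}
\label{def:REPMC}
Fix $\bar F^a$, $\bar F^b$ and $\phi\in\Kinf$. Given $M,E\ge0$ and
$\T,\eta>0$, call $T^*>0$ \emph{admissible} for $(M,E,\T,\eta)$ if some
$\alpha:\R_{\ge0}\times\R_{\ge0}\to\R_{\ge0}\cup\{\infty\}$ has the following
two properties. First,
\begin{equation}
\label{eq:step}
|y-x|\le\delta\ \Rightarrow\
|\bar F^a(y,e,T)-\bar F^b(x,e,T)|\le\alpha(\delta,T)
\end{equation}
whenever $|x|,|y|\le M$, $|e|\le E$ and $T\in(0,T^*)$. Second,
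\begin{equation}
\label{eq:iterate}
\alpha(\cdots\alpha(\alpha(0,T_0),T_1)\cdots,T_{k-1})\le\eta M+\phi(E)
\end{equation}
whenever $\{T_i\}\in\Phi(T^*)$ and $t_k\le\T$. The pair $(\bar F^a,\bar F^b)$
is
\begin{enumerate}[i)]
\item \emph{pointwise REPMC} with $\phi$ if every $(M,E,\T,\eta)$ has an
admissible $T^*(M,E,\T,\eta)$;
\item \emph{uniformly REPMC} with $\phi$ if, moreover, $T^*(M,E,\T,\eta)$ can
be chosen admissible for all $(m,\eps,\T,\eta)$ with $m\in[0,M]$ and
$\eps\in[0,E]$. The function $\alpha$ may depend on $m$ and $\eps$.
\end{enumerate}
\end{definition}

Item~i) is Definition~3.3 of \citet{VCH21} read literally, less a monotonicity
condition on $\alpha$ that we do not need. Item~ii) holds as soon as $T^*$ is
nonincreasing in $M$ and $E$, a convention which that paper states for other
sampling-period bounds, as in its Assumption~2.3. Uniformity enters the
original proof in the last display of its Appendix~B. There $T^*$ has been
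fixed, yet \eqref{eq:iterate} is used with $M$ and $E$ replaced by the actual
sizes of the initial state and the disturbance.

The theorem is as follows.

\begin{theorem}
\label{thm:main}
Suppose that
\begin{enumerate}[i)]
\item $(\bar F^a,\bar F^b)$ is uniformly REPMC with $\phi\in\Kinf$;
\item $\bar F^a$ is SE-ISS-VSR with overshoot $K_a$, rate $\lambda_a$ and gain
$\gamma_a$.
\end{enumerate}
Then, for every $c>1$ and $\lambda\in(0,\lambda_a)$, the model $\bar F^b$ is
SE-ISS-VSR with overshoot $cK_a$, rate $\lambda$ and gain $c(\gamma_a+\phi)$.
\end{theorem}

Theorem~\ref{thm:main} is proved in \ref{app:main}. It contains the whole
family of estimates in \citet[Theorem~3.5]{VCH21}.

\begin{corollary}
\label{cor:constants}
Under the hypotheses of Theorem~\ref{thm:main}, for all $0<\eta<\delta<1$ the
model $\bar F^b$ is SE-ISS-VSR with
\begin{gather*}
K_b=\frac{K_a+\eta}{\delta},\qquad
\lambda_b=\frac{\ln(1/\delta)}
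{\frac{1}{\lambda_a}\ln\frac{K_a}{\delta-\eta}+1},\\
\gamma_b=\left(\frac{K_a+\eta}{1-\delta}+1\right)(\gamma_a+\phi).
\end{gather*}
\end{corollary}

\begin{proof}
Since $K_a/(\delta-\eta)>1/\delta>1$, we have $0<\lambda_b<\lambda_a$. Apply
Theorem~\ref{thm:main} with $\lambda=\lambda_b$ and $c=\min\{2,1/\delta\}$, and
note that $cK_a\le K_b$ and $c(\gamma_a+\phi)\le\gamma_b$.
\end{proof}

In Corollary~\ref{cor:constants} the factor in the gain exceeds $2$, and
$\lambda_b$ approaches $\lambda_a$ only if $K_b\to\infty$.
Theorem~\ref{thm:main} shows that neither loss is necessary.

\begin{remark}
One may instead assume the estimate from which the original proof proceeds
\citep[cf.][Lemma~3.4]{VCH21}: given $M,E,\T,\eta$, under fast enough sampling
the solutions of the two models from a common state $|\xi|\le M$, with
$\|\{e_i\}\|\le E$, differ by at most $\eta|\xi|+\phi(\sup_{i<k}|e_i|)$ while
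$t_k\le\T$. Our proof covers this hypothesis as well. It uses consistency only
to obtain \eqref{eq:mismatch}, which this estimate gives directly with
$\xi=x_j$.
\end{remark}

\subsection{A sufficient condition for uniform REPMC}

In \citet{VCH21}, REPMC is always verified through the following one-step
property, in particular for Runge-Kutta models.

\begin{definition}[\citealp{VCH21}]
\label{def:REPC}
The pair $(\bar F^a,\bar F^b)$ is Robustly Equilibrium-Preserving Consistent
(REPC) with $\phi\in\Kinf$ if to all $M,E\ge0$ there correspond $K,T^o>0$ and
$\rho\in\Kinf$ such that
\begin{multline*}
|\bar F^a(y,e,T)-\bar F^b(x,e,T)|\le(1+KT)|y-x|\\
+T\rho(T)\big(\max\{|x|,|y|\}+\phi(|e|)\big)
\end{multline*}
whenever $|x|,|y|\le M$, $|e|\le E$ and $T\in(0,T^o)$.
\end{definition}

The computation in their Lemma~3.7 already yields the uniform property. We
repeat it to make this visible; it is not used in the proof of
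Theorem~\ref{thm:main}.

\begin{lemma}
\label{lem:REPC}
A pair that is REPC with $\phi$ is uniformly REPMC with $\phi$.
\end{lemma}

\begin{proof}
Given $M,E,\T,\eta$, take $K,T^o,\rho$ from Definition~\ref{def:REPC}. Choose
$T^*\in(0,T^o]$ with $\T\exp(K\T)\rho(T^*)\le\min\{\eta,1\}$. For $m\in[0,M]$
and $\eps\in[0,E]$, the function
\[
\alpha(\delta,T):=(1+KT)\delta+T\rho(T^*)(m+\phi(\eps))
\]
satisfies \eqref{eq:step} with the bounds $m,\eps$. As $1+KT\le\exp(KT)$, its
iterates in \eqref{eq:iterate} are at most
$\T\exp(K\T)\rho(T^*)(m+\phi(\eps))\le\eta m+\phi(\eps)$.
\end{proof}

\subsection{Practical bound under pointwise REPMC}

Without uniformity, the conclusion of Theorem~\ref{thm:main} holds up to an
arbitrarily small additive constant. The required changes to the induction are
given in \ref{app:practical}.

\begin{prop}
\label{prop:practical}
Let $(\bar F^a,\bar F^b)$ be pointwise REPMC with $\phi$, and let hypothesis
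ii) of Theorem~\ref{thm:main} hold. For all $c>1$, $\lambda\in(0,\lambda_a)$,
$M,E\ge0$ and $r>0$ there is $\bar T>0$ such that the solutions of $\bar F^b$
satisfy
\[
|x_k|\le cK_a|x_0|\exp(-\lambda t_k)
+c(\gamma_a+\phi)\Big(\sup_{i<k}|e_i|\Big)+r
\]
whenever $k\in\N_0$, $|x_0|\le M$, $\|\{e_i\}\|\le E$ and
$\{T_i\}\in\Phi(\bar T)$.
\end{prop}

\section{Example}
\label{sec:example}

We show that pointwise REPMC does not preserve SE-ISS-VSR. Take the scalar
plant $\dot x=u$ with the control law $U(x,e,T)=-x+\min\{|x|,T\}$. Its exact
model is $F^b(x,u,T)=x+Tu$. Let $F^a(x,u,T):=x+Tu-T\min\{|x|,T\}$, which
differs from it by at most $T^2$. The closed-loop models are
\begin{align*}
\bar F^a(x,e,T)&=(1-T)x,\\
\bar F^b(x,e,T)&=(1-T)x+T\min\{|x|,T\}.
\end{align*}
Since $0<1-T\le\exp(-T)$ for $T\in(0,1)$, the model $\bar F^a$ is SE-ISS-VSR
with $K_a=\lambda_a=1$ and any gain.

Given $M,E,\T,\eta$, put $T^*:=\min\{1,\eta M/\T\}$ if $M>0$, and $T^*:=1$ if
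$M=0$. The function $\alpha(\delta,T):=\delta+T\min\{M,T^*\}$ is increasing in
$\delta$ and satisfies \eqref{eq:step}. Its iterates in \eqref{eq:iterate} are
at most $\T\min\{M,T^*\}\le\eta M$. Hence the pair is pointwise REPMC with any
$\phi$, and it satisfies Definition~3.3 of \citet{VCH21} as printed.

However, for every constant sampling period $T\in(0,1)$, the constant sequence
$x_k=T$ solves $\bar F^b$ with zero disturbance. Thus \eqref{eq:SEISS} fails
for $M=1$ and $E=0$, however small $\bar T$ is. So uniformity cannot be removed
from Theorem~\ref{thm:main}, and $r=0$ cannot be allowed in
Proposition~\ref{prop:practical}.

The restriction $\lambda<\lambda_a$ is also needed. The models
$\bar F^a=\exp(-T)x$ and $\bar F^b=(1+T^2)\exp(-T)x$ are REPC with $\rho(T)=T$,
and the first has rate $\lambda_a=1$. For the second, with constant period $T$
and $x_0\ne0$, the quantity $|x_k|\exp(t_k)=(1+T^2)^k|x_0|$ is unbounded.

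\section{Conclusions}
\label{sec:conclusions}

Under uniform REPMC, and hence under REPC, SE-ISS-VSR passes from one
discrete-time model to another by a single induction on the desired estimate.
The overshoot, rate and gain can be taken simultaneously as close as desired to
$K_a$, $\lambda_a$ and $\gamma_a+\phi$. Under pointwise REPMC the transfer can
fail, and the same induction gives its practical version.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Put $\hat\gamma:=\gamma_a+\phi$, $\mu:=(c-1)/2$ and $L:=cK_a+1$. Choose a
horizon $\T>1$ and then a tolerance $\eta>0$ such that
\begin{equation}
\label{eq:choice}
cK_a\exp\big(-(\lambda_a-\lambda)(\T-1)\big)\le\mu,\quad
\eta L\exp(\lambda\T)\le\mu.
\end{equation}
Given $M,E\ge0$, let $R:=L(K_aM+\hat\gamma(E))$ and
\[
\bar T:=\min\{1,\ \bar T_a(R,E),\ T^*(R,E,\T,\eta)\},
\]
where $\bar T_a$ is given by Definition~\ref{def:SEISS} for $\bar F^a$, and
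$T^*$ by Definition~\ref{def:REPMC}~ii).

Let $\{x_k\}$ solve $\bar F^b$ with $|x_0|\le M$, $\|\{e_i\}\|\le E$ and
$\{T_i\}\in\Phi(\bar T)$. Fix $N\in\N_0$ and set
\[
\eps:=\sup_{i<N}|e_i|,\qquad
w_k:=K_a|x_0|\exp(-\lambda t_k)+\hat\gamma(\eps).
\]
For $j\le k$ we have
\begin{equation}
\label{eq:w}
Lw_j\le R,\qquad w_k\le w_j\le\exp(\lambda(t_k-t_j))\,w_k.
\end{equation}
We prove by induction that $|x_k|\le cw_k$ for $0\le k\le N$. The case $k=N$ is
the assertion of the theorem.

The claim holds for $k=0$ because $cK_a\ge1$. Let $1\le k\le N$ and assume it
for all smaller indices. Let $j$ be the least index with $t_k-t_j\le\T$. All
periods are less than $1$, so $j<k$, and either $j=0$ or $t_k-t_j>\T-1$.

Restart $\bar F^a$ at index $j$: let $y_j:=x_j$ and
$y_{i+1}:=\bar F^a(y_i,e_i,T_i)$ for $i\ge j$. Since $|x_j|\le cw_j\le R$,
hypothesis ii) applied to the shifted sequences gives
\begin{equation}
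\label{eq:y}
|y_i|\le K_a|x_j|\exp(-\lambda_a(t_i-t_j))+\gamma_a(\eps),\quad j\le i\le k.
\end{equation}
For $j\le i<k$ we therefore have $|y_i|\le cK_aw_j+w_j=Lw_j$, and the induction
hypothesis gives $|x_i|\le cw_i\le Lw_j$. Take the function $\alpha$ that
hypothesis i) provides for the bounds $m=Lw_j\le R$ and $\eps\le E$. Apply
\eqref{eq:step} successively for $i=j,\dots,k-1$, starting from $\delta=0$.
Then \eqref{eq:iterate}, followed by \eqref{eq:w} and \eqref{eq:choice}, yields
\begin{equation}
\label{eq:mismatch}
|x_k-y_k|\le\eta Lw_j+\phi(\eps)\le\mu w_k+\phi(\eps).
\end{equation}
Adding \eqref{eq:y} with $i=k$,
\[
|x_k|\le K_a|x_j|\exp(-\lambda_a(t_k-t_j))+\hat\gamma(\eps)+\mu w_k.
\]
If $j=0$, the first two terms sum to at most $w_k$. If $j>0$, the second term
is at most $w_k$, and by $|x_j|\le cw_j$, \eqref{eq:w} and \eqref{eq:choice}
the first is at most
\[
cK_a\exp\big(-(\lambda_a-\lambda)(t_k-t_j)\big)\,w_k\le\mu w_k.
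\]
In both cases $|x_k|\le(1+2\mu)w_k=cw_k$. \qed

\section{Proof of Proposition~\ref{prop:practical}}
\label{app:practical}

Keep $\hat\gamma$, $\mu$, $L$ and $\T$ from \ref{app:main}, and set
\[
\sigma:=\frac{r}{2c},\quad R:=L(K_aM+\hat\gamma(E)+\sigma),\quad
\eta:=\frac{\mu\sigma}{R}.
\]
As $\hat\gamma$ is uniformly continuous on $[0,E]$, there is a finite set
$\mathcal E\subset[0,E]$ such that every $s\in[0,E]$ has some
$\eps\in\mathcal E$ with $s\le\eps$ and
$\hat\gamma(\eps)\le\hat\gamma(s)+\sigma$. With $T^*$ from
Definition~\ref{def:REPMC}~i), let
\[
\bar T:=\min\Big\{1,\ \bar T_a(R,E),\
\min_{\eps\in\mathcal E}T^*(R,\eps,\T,\eta)\Big\}>0.
\]
Given a solution and $N\in\N_0$, choose such an $\eps$ for
$s=\sup_{i<N}|e_i|$, and put
\[
w_k:=K_a|x_0|\exp(-\lambda t_k)+\hat\gamma(\eps)+\sigma.
\]
Then \eqref{eq:w} still holds. The only step of the induction in
\ref{app:main} that involves consistency or $\eta$ is \eqref{eq:mismatch}.
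Since $Lw_j\le R$, we may use \eqref{eq:step} and \eqref{eq:iterate} there with
the bounds $R$ and $\eps$. This gives
\[
|x_k-y_k|\le\eta R+\phi(\eps)=\mu\sigma+\phi(\eps)\le\mu w_k+\phi(\eps),
\]
as before. Hence
\[
|x_N|\le cw_N\le cK_a|x_0|\exp(-\lambda t_N)+c\hat\gamma(s)+2c\sigma,
\]
and $2c\sigma=r$. \qed

\end{document}
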